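# OSCILLATION OF SINGULAR AND GENERALIZED SINGULAR FUNCTIONS WITHOUT TOTAL POSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The smoothing effect of Tikhonov regularization and truncated GSVD is usually explained by the heuristic that singular vectors oscillate more as the singular values decrease. We prove results of this kind in one dimension, without total positivity. Let $L$ be the $r$th derivative on an interval. Let $A$ be a bounded injective operator such that $\|Ah\|$ grows by at most $s^{-m}$ when $h$ is compressed by a factor $s\le1$. If $r\ge m+1$ and $k>r$, then the $k$th generalized singular value of $(A,L)$ is simple, the $k$th generalized singular function has at most $k-1$ zeros, and its dual function has at least $k-1$ sign changes. If $m=0$, the number of zeros is exactly $k-1$. The condition holds with some $m$ for injective elliptic operators with variable coefficients, observed on a larger interval. It holds with $m=0$ for all low-pass convolutions observed on the whole line. For the ordinary SVD we obtain at least $k-1$ sign changes for convolutions with a nonincreasing symbol that decays at least like a power, and a similar result for the low-frequency eigenvectors of Toeplitz matrices.

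*AMS subject classification:* 65F22, 45C05, 34C10, 15B05.

*Keywords:* Ill-posed problems, regularization, generalized SVD, oscillation theorems, total positivity, Toeplitz matrices.

## 1. Introduction.

We consider the regularization problem

$$\min\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\},\tag{1.1}$$

where $L$ is a derivative operator. Hansen [9] analyzed (1.1) by means of the generalized SVD (GSVD) and introduced the truncated GSVD (TGSVD) solution. Both methods suppress the components that belong to small generalized singular values. They act as smoothers if these are also the oscillating components. In [9, Heuristic 3.1] it is assumed that the number of sign changes of the singular vectors of $A$ tends to grow with the index, and an informal argument transfers this property to the GSVD. The question raised there is whether the property can be proved beyond totally positive matrices. Some hypothesis is needed, since a finite-rank change of $A$ can reorder any finite set of singular vectors.

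Throughout, $I=(-1,1)$. Functions on $I$ are real and are extended by zero, and $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. The number $S(f)$ of sign changes of $f$ is the supremum of all $n$ for which the integrals of $f$ over $n+1$ successive disjoint intervals alternate in sign. For continuous $f$ this is the usual count.

The classical oscillation theorems of Kellogg [12] and Gantmacher and Krein [7] require total positivity; see also [11]. So do the known versions for generalized eigenvalue problems, in spline smoothing [2] and in the theory of $n$-widths [14]. This requirement is restrictive. The gravity kernel $(d^2+(s-t)^2)^{-3/2}$ already violates it on intervals that are long compared with $d$. The sinc kernel can be treated because it commutes with a differential operator [16], but such kernels are exceptional [8]. For general kernels, the Riemann–Lebesgue argument in [10] concerns frequency content and gives no count of zeros. For Toeplitz matrices with a monotone symbol, the simplicity and parity of the spectrum are known [18]. Zeros of eigenfunctions have also been studied recently for the fractional Laplacian [19].

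Our main result is a Sturm theorem for the GSVD under a hypothesis of a different kind. We only ask how the size of the data $Ah$ changes when the object $h$ is shrunk. Neither positivity of a kernel nor translation invariance is involved. The proof treats the GSVD directly and makes no use of the SVD of $A$. In fact, for low-pass convolutions the GSVD obeys Sturm's count exactly, while the SVD may have extra sign changes.

Testing an equation against a dilation of its solution goes back to Rellich and Pohozaev, and it is used in [5] in the proof that certain nonlocal eigenvalues are simple. Counting sign changes by the winding of an analytic signal is also classical; see [4]. The new ingredient is a test function obtained by averaging dilations about a supposed degenerate zero.

Section 2 introduces the GSVD and the shrinking condition, with examples. Section 3 proves the oscillation theorem for the GSVD. Section 4 treats the ordinary singular functions of convolution operators, and Section 5 treats Toeplitz matrices.

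## 2. The GSVD of $(A,L)$ and the shrinking condition

Let $A$ be a bounded injective operator from $L^2(I)$ into a real Hilbert space, and let $Lx=x^{(r)}$, $r\ge1$, with domain $H^r(I)$. This is the continuous version of the difference matrices in [9]. The form $\langle Ax,Ah\rangle+\langle Lx,Lh\rangle$ is an equivalent inner product on $H^r(I)$, and $H^r(I)$ is compactly embedded in $L^2(I)$. Hence there is a basis $x_1,x_2,\dots$ of $H^r(I)$ with $\langle Ax_j,Ax_k\rangle=\delta_{jk}$ and

$$\langle Lx_k,Lh\rangle=\nu_k\langle Ax_k,Ah\rangle\quad\text{for all }h\in H^r(I),\tag{2.1}$$

where $0=\nu_1=\dots=\nu_r<\nu_{r+1}\le\nu_{r+2}\le\cdots$. The first $r$ functions span the null space of $L$. The generalized singular values are $\gamma_k=\nu_k^{-1/2}$, $k>r$, so our ordering is the reverse of that in [9].

The *dual functions* $w_k=A^*Ax_k$ satisfy $\langle x_j,w_k\rangle=\delta_{jk}$. They correspond to the rows of the matrix $X^{-1}$ in [9]. For $b=Ax^\dagger$, the solution of (1.1) is

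$$x_\lambda=\sum_k\frac{\langle x^\dagger,w_k\rangle}{1+\lambda^2\nu_k}\,x_k ,\tag{2.2}$$

and TGSVD replaces the factors $(1+\lambda^2\nu_k)^{-1}$ by ones and zeros.

Eq. (2.1) says that $x=x_k$ belongs to $H^{2r}(I)\subset C^{2r-1}[-1,1]$ and solves, with $\nu=\nu_k$,

$$(-1)^rx^{(2r)}=\nu A^*Ax,\qquad x^{(j)}(\pm1)=0\quad(r\le j\le 2r-1).\tag{2.3}$$

For $c\in[-1,1]$ and $0<s\le1$, put

$$(C_sh)(t)=h\big(c+(t-c)/s\big).$$

This operator shrinks $h$ towards $c$ without changing its amplitude. It maps $L^2(I)$ into itself, and $C_uC_s=C_{us}$.

**DEFINITION 2.1:** Let $m\ge0$. A bounded injective operator $A$ belongs to the class $\mathcal S_m$ if

$$\|AC_sh\|\le s^{-m}\|Ah\|\quad\text{for all }h\in L^2(I),\ c\in[-1,1],\ 0<s\le1.\tag{2.4}$$

Thus $A\in\mathcal S_0$ means that shrinking an object never strengthens its signal. The identity belongs to $\mathcal S_0$. If two operators belong to $\mathcal S_m$, so does the operator obtained by stacking them.

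A sufficient condition for (2.4) is

$$\langle A((t-c)h'),Ah\rangle\le m\|Ah\|^2\quad\text{for all }h\in C_c^\infty(I),\ c\in[-1,1].\tag{2.5}$$

Indeed, $s\,\partial_sC_sh=-(t-c)(C_sh)'$, so (2.5) makes $s^{2m}\|AC_sh\|^2$ nondecreasing in $s$. The general case of (2.4) follows by density.

**THEOREM 2.2:** *(a) Let $\|Ah\|^2=\frac1{2\pi}\int a|\hat h|^2d\xi$, where $a\ge0$ is even, locally integrable, bounded at infinity and not zero almost everywhere. If $a(\xi)\xi^{-1-2m}$ is nonincreasing on $(0,\infty)$, then $A\in\mathcal S_m$.*

*(b) The Laplace transform $(Ah)(p)=\int_Ie^{-p(t+1)}h(t)\,dt$, as an operator into $L^2(0,P)$ with $0<P\le\infty$, belongs to $\mathcal S_0$.*

*(c) Let $J\supset[-1,1]$ be a bounded open interval. Let $A:L^2(I)\to L^2(J)$ be given by a real pseudodifferential operator of class $S^{-\beta}_{1,0}$, $\beta\ge0$, which is elliptic near $[-1,1]$. Suppose that it is injective on the elements of $H^{-\beta}(\mathbb R)$ supported in $[-1,1]$. Then $A\in\mathcal S_m$ for some $m$.*

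PROOF: In (a) and (b), injectivity holds because $\hat h$ is entire.

(a) The transform of $C_sh$ has modulus $s|\hat h(s\xi)|$. Therefore

$$\|AC_sh\|^2=\frac1{2\pi}\int s\,a(\xi/s)|\hat h(\xi)|^2d\xi\le s^{-2m}\|Ah\|^2 .$$

(b) We have $(AC_sh)(p)=s\,e^{-p(1-s)(c+1)}(Ah)(sp)$, so $\|AC_sh\|^2\le s\|Ah\|^2$.

(c) We use the standard calculus [17]. For $h$ supported in $[-1,1]$, ellipticity gives $\|h\|_{-\beta}\le C(\|Ah\|+\|h\|_{-\beta-1})$. Compactness and injectivity remove the last term.

Put $V=(t-c)\partial_t$ and let $h\in C_c^\infty(I)$. Integration by parts on $J$ gives

$$\langle AVh,Ah\rangle=\langle[A,V]h,Ah\rangle-\tfrac12\|Ah\|^2+\tfrac12\big[(t-c)(Ah)^2\big]_{\partial J}.$$

The commutator has order $-\beta$. The values of $Ah$ at the ends of $J$ are $O(\|h\|_{-\beta})$, because the kernel is smooth off the diagonal. The right-hand side is therefore at most $m\|Ah\|^2$, with $m$ independent of $h$ and $c$. This is (2.5). ■

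REMARK: Part (a) describes convolution with a kernel $\kappa$, observed on the whole line, with $a=|\hat\kappa|^2$. Every *low-pass* kernel, meaning one with $|\hat\kappa|$ nonincreasing on $(0,\infty)$, gives $m=0$. Examples are the gravity, Poisson, sinc and squared sinc kernels, and all mixtures of centered Gaussians. Monotonicity is not needed for $m>0$: it suffices that $a$ is positive and $C^1$, with $\xi a'/a$ bounded above. Part (c) includes Abel-type and logarithmic kernels with smooth variable coefficients, plus arbitrary smooth kernels, subject to the stated ellipticity and injectivity.

## 3. The zeros of the generalized singular functions

The following theorem is our main result. Notice that it holds for every $k>r$, and not only asymptotically.

**THEOREM 3.1:** *Let $A\in\mathcal S_m$, $r\ge m+1$ and $k>r$. Then:*

*(a) $\gamma_k$ is simple, and $x_k^{(r-1)}$ has exactly $k-r$ zeros in $[-1,1]$, all simple and interior.*

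*(b) $x_k$ has at most $k-1$ zeros in $[-1,1]$, while $S(Lx_k)\ge k-r-1$ and $S(w_k)\ge k-1$.*

*(c) If $m=0$, then $x_k$ has exactly $k-1$ zeros in $[-1,1]$, all simple and interior.*

In Sturm's theory, a solution and its derivative cannot vanish together, by uniqueness for the initial value problem. Eq. (2.3) is nonlocal, so this argument is not available. The next lemma replaces it.

**LEMMA 3.2:** *Let $A\in\mathcal S_m$, and let $x\ne0$ solve (2.3) with $\nu>0$. If $j$ is an integer with $m\le j\le r-1$, then $x^{(j)}$ and $x^{(2r-1-j)}$ have no common zero in $[-1,1]$.*

PROOF: Suppose that both vanish at $c$. Translate $c$ to the origin, so that the interval becomes $[\alpha,\beta]$ with $\alpha\le0\le\beta$. Define

$$h=\int_0^1s^{j-1}C_sx\,ds .\tag{3.1}$$

The integral converges in $L^2$, since $\|C_sx\|=s^{1/2}\|x\|$. We show that $\langle Ax,Ah\rangle$ is both nonnegative and negative.

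First, $u^jC_uh=\int_0^us^{j-1}C_sx\,ds$ for $0<u\le1$. At $u=1$, this function of $u$ has the value $h$ and the left derivative $x$. By (2.4) and $j\ge m$, we have $\|A(u^jC_uh)\|^2\le\|Ah\|^2$. Differentiating from the left at $u=1$ gives

$$\langle Ax,Ah\rangle\ge0.\tag{3.2}$$

Next we determine $h$. A change of variable in (3.1) gives $h(t)=t^j\int_t^\beta x(v)v^{-j-1}dv$ for $t>0$, and the same formula with $\alpha$ in place of $\beta$ for $t<0$. Hence

$$jh-th'=x\qquad(t\ne0).\tag{3.3}$$

Since $x^{(j)}(0)=0$, we can write $x=\sum_{l<j}c_lt^l+R$, where $R^{(l)}(0)=0$ for $l\le j$. Put

$$h_0(t)=\sum_{l<j}\frac{c_l\,t^l}{j-l}-\int_0^1R(tv)\,v^{-j-1}dv .$$

For each $l\le2r-1$, the function $R^{(l)}(tv)v^{l-j-1}$ is bounded, so $h_0\in C^{2r-1}[\alpha,\beta]$. An integration by parts in $v$ shows that $h_0$ also solves (3.3). On each side of the origin, $h-h_0$ is therefore a multiple of $t^j$:

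$$h=h_0+d_1t^j+d_2\,t^j\,\mathbf 1_{t>0}.$$

If the origin is an endpoint, we take $d_2=0$.

The last term does not contribute to $\int x^{(2r)}h$. Indeed, repeated integration by parts gives

$$\int_0^\beta x^{(2r)}t^j\,dt=(-1)^{j+1}j!\,x^{(2r-1-j)}(0)=0,$$

where the terms at $\beta$ vanish by (2.3), because $2r-1-j\ge r$. The function $h_0+d_1t^j$ belongs to $H^r$, and its $r$th derivative is $q=h_0^{(r)}$. Thus (2.3) yields

$$\nu\langle Ax,Ah\rangle=(-1)^r\int x^{(2r)}h\,dt=\int x^{(r)}q\,dt .$$

The function $q$ is continuous, and by (3.3) it is $C^1$ away from the origin. Differentiating (3.3) for $h_0$ a total of $r$ times gives $x^{(r)}=(j-r)q-tq'$. Consequently,

$$\nu\langle Ax,Ah\rangle=-\left(r-j-\tfrac12\right)\int q^2dt-\tfrac12\left(\beta q(\beta)^2+|\alpha|\,q(\alpha)^2\right).$$

Since $\|x^{(r)}\|^2=\nu\|Ax\|^2>0$, the function $q$ is not identically zero. The right-hand side is therefore negative, which contradicts (3.2). ■

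We shall deform $A$ into the identity. For that case we use the following classical fact [3, 11]: the eigenvalues of the clamped problem

$$(-1)^ry^{(2r)}=\nu y,\qquad y^{(j)}(\pm1)=0\quad(0\le j<r),\tag{3.4}$$

are simple, and the $l$th eigenfunction has exactly $l-1$ zeros in $I$.

**LEMMA 3.3:** *If $A^*A$ is the identity and $k>r$, then $x_k^{(r-1)}$ has $k-r$ zeros in $I$, and $x_k^{(2r-1)}$ has $k-2$ zeros in $I$.*

PROOF: For $\nu>0$, the map $x\mapsto x^{(r)}$ is a bijection from the solutions of (2.3) onto those of (3.4). Hence $x_k^{(r)}$ is the $(k-r)$th eigenfunction of (3.4).

Let $n_j$ be the number of distinct zeros of the analytic function $x_k^{(j)}$ in $I$. Then $n_r=k-r-1$. Rolle's theorem gives $n_{j+1}\ge n_j-1$ for $0\le j<r$. Together with the boundary conditions, it gives $n_{j+1}\ge n_j+1$ for $r\le j<2r$. Since $n_{2r}=n_0$, all these inequalities are equalities. ■

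PROOF OF THEOREM 3.1: For $0\le\tau\le1$, put $A_\tau h=(\sqrt{1-\tau}\,h,\sqrt\tau\,Ah)$. Each $A_\tau$ belongs to $\mathcal S_m$.

Apply Lemma 3.2 with $j=r-1$. Since $x^{(r)}(\pm1)=0$, every nonzero solution of (2.3) with $\nu>0$ has $x^{(r-1)}(\pm1)\ne0$. Hence all positive eigenvalues are simple, for every $\tau$. The forms in (2.1) depend continuously on $\tau$, so $\nu_k$ is continuous in $\tau$ and $x_k$ can be chosen continuous in $H^r(I)$. By (2.3), $x_k$ is then continuous in $C^{2r-1}[-1,1]$.

(a) By Lemma 3.2, the zeros of $x_k^{(r-1)}$ are simple and interior for every $\tau$. Their number is therefore independent of $\tau$. It equals $k-r$ by Lemma 3.3.

(b) If $x_k$ had $k$ zeros, then $x_k^{(r-1)}$ would have at least $k-r+1$, contrary to (a).

For absolutely continuous $f\ne0$ we have $S(f')\ge S(f)-1$, and $S(f')\ge S(f)+1$ if $f(\pm1)=0$. The first inequality and (a) give $S(x_k^{(r)})\ge k-r-1$. Applying the second one $r$ times gives $S(x_k^{(2r)})\ge k-1$. By (2.3), $x_k^{(2r)}$ is a nonzero multiple of $w_k$.

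(c) Consider the curve

$$\zeta=x_k+ip,\qquad p=(-1)^rx_k^{(2r-1)}.$$

By Lemma 3.2 with $j=0$, it avoids the origin on $[-1,1]$. Both of its ends are real. The total change of $\arg\zeta$ is therefore an integer multiple of $\pi$, and by continuity it does not depend on $\tau$.

For $\tau=0$, Lemma 3.3 shows that $\zeta$ is real at exactly $k$ points, including the two ends. At these points $p=0$ and $p'=\nu_kx_k$, so $(\arg\zeta)'=\nu_k>0$. Thus the argument increases by $\pi$ from each such point to the next, and the total change is $(k-1)\pi$.

For $\tau=1$, the argument must consequently pass through $k$ consecutive multiples of $\pi$. The corresponding values of $x_k$ are nonzero and alternate in sign, so $S(x_k)\ge k-1$. By (b), there are exactly $k-1$ zeros, all interior.

For $r=1$ they are simple by (a). For $r\ge2$, a multiple zero would give $x_k'$ at least $k-1$ distinct zeros. Then $x_k^{(r-1)}$ would have at least $k-r+1$ zeros, contrary to (a). ■

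The theorem gives a precise form to the explanation proposed in [9]. In (2.2), the $k$th term is built from a function with at most $k-1$ zeros, and its coefficient tests $x^\dagger$ against a function with at least $k-1$ sign changes. If $m=0$, the Tikhonov filter factor of $x_k$, $k>r$, is a strictly decreasing function of its number of zeros, and TGSVD is a cut-off in that number.

REMARK: The theorem concerns the individual functions $x_k$. Under total positivity, every combination of $x_1,\dots,x_k$ has at most $k-1$ sign changes as well. This fails in $\mathcal S_0$. Take $r=1$ and

$$\|Ah\|^2=\|h\|^2+M\Big(\int h\Big)^2+M\Big(\int th\Big)^2,$$

which satisfies (2.5) with $m=0$. Up to scaling, $x_1=1$, $x_3=\cos\pi t$, and $x_2\to t-t^3/3$ as $M\to\infty$. The function $1.6\pi(t-t^3/3)+\cos\pi t$ has a local maximum followed by a local minimum in $(0,1)$, and it crosses a suitable level three times. So for large $M$, a combination of $x_1,x_2,x_3$ has three sign changes.

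## 4. The ordinary singular functions

We now turn to the SVD. Assume that the symbol $a$ is even, nonnegative, locally integrable and not zero almost everywhere, and that

$$a\text{ is nonincreasing on }(0,\infty),\qquad a(\xi)=O(\xi^{-\varepsilon})\ \text{ as }\xi\to\infty\tag{4.1}$$

for some $0<\varepsilon<1$. Let $a(D)f$ be the function with transform $a\hat f$, and let $Kf$ be its restriction to $I$. Then $K$ is compact and positive definite on $L^2(I)$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its eigenfunctions by $v_k$.

This covers two situations. If $A$ is convolution with $\kappa$ on $I\times I$ and $\hat\kappa=a$, then $A=K$, and the $v_k$ are both the left and the right singular functions. If the convolution is observed on the whole line and $|\hat\kappa|^2=a$, then $A^*A=K$, and the $v_k$ are the right singular functions.

Let $\mathcal Hf(t)=\frac1\pi\,\mathrm{p.v.}\int f(s)(t-s)^{-1}ds$ be the Hilbert transform.

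**THEOREM 4.1:** *Under these assumptions, every $\mu_k$ is simple. The analytic signal $v_k+i\mathcal Hv_k$ has no zero in $I$, and the net increase of its argument over $I$ is exactly $k\pi$. In particular, $S(v_k)\ge k-1$.*

Thus $v_k$ is a positive envelope times the cosine of a phase which advances by exactly $k$ half-periods.

We begin with some preliminaries. Let $Kf=\mu f$ with $f\ne0$. The part of $a(D)f$ with $|\xi|\le1$ is bounded together with all its derivatives. The remaining part has $\varepsilon$ more Sobolev derivatives than $f$. Multiplication by $\mathbf 1_I$ is bounded on $H^s(\mathbb R)$ for $0\le s<\frac12$ [13, Ch. 1, §11]. Iterating $\mu f=\mathbf 1_I\,a(D)f$, we get $f\in H^s(\mathbb R)$ for all $s<\frac12$. Hence $\hat f\in L^p$ for all $p>1$, and $a(D)f$ is bounded and Hölder continuous with exponent $\varepsilon/2$. In particular, $f$ is Hölder continuous on $[-1,1]$.

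Put $\psi=\mu-a$ and $e=\mu f-a(D)f$. Then $\hat e=\psi\hat f$. The function $e$ vanishes on $I$, and its limits at $\pm1$ from outside are $-\mu f(\pm1)$. Since $\int\psi|\hat f|^2=0$, there is a $\xi_0>0$ such that

$$\psi<0\ \text{ on }(0,\xi_0),\qquad\psi\ge0\ \text{ on }(\xi_0,\infty).$$

Let $\rho_\eta(\xi)=\eta^{-1}\arctan\eta\xi$. Suppose that $y\in L^p(I)$ for some $p\in(1,2]$, and that $y$ is continuous near and up to $\pm1$. Then

$$\lim_{\eta\to0}\frac1{2\pi}\int\psi\hat f\;\overline{i\rho_\eta\hat y}\,d\xi=\frac\mu2\big[fy\big]_{-1}^{1}.\tag{4.2}$$

To see this, note that $i\rho_\eta$ is the transform of $G(t)=-\mathrm{p.v.}\;e^{-|t|/\eta}/(2\eta t)$. We have $G*y\in L^1\cap L^p$ and $\hat e\in L^1+L^p$. By Parseval's formula, the expression under the limit equals

$$\int_{s\notin I}\int_{t\in I}e(s)G(s-t)y(t)\,dt\,ds.$$

As $\eta\to0$, only pairs $(s,t)$ near a common endpoint contribute. Near $1$, the pairs with $s-t=u$ have measure $u$, and $\int_0^\infty uG(u)\,du=-\frac12$. This gives $\frac\mu2f(1)y(1)$. The other endpoint is treated in the same way.

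**LEMMA 4.2:** *We have $f(\pm1)\ne0$, and $f+i\mathcal Hf$ has no zero in $I$.*

PROOF: With $y=f$, the integrand in (4.2) is odd, so $f(1)^2=f(-1)^2$. With $y=tf$ we have $\hat y=i\hat f'$. Integration by parts then gives

$$2\pi\mu f(1)^2=\lim_{\eta\to0}\int_0^\infty|\hat f|^2\,d(\psi\rho_\eta)=\int_0^\infty\xi|\hat f|^2\,d\psi .\tag{4.3}$$

The boundary terms vanish because $\xi a(\xi)\to0$ at the origin and $\hat f\to0$ at infinity. In the last step we used monotone convergence and $\int\psi\rho_\eta'|\hat f|^2\to\int\psi|\hat f|^2=0$.

The positive measure $d\psi$ has $\xi_0$ in its support. Moreover, $\hat f(\xi_0)\ne0$, by an argument familiar from Toeplitz eigenpolynomials [1]. Otherwise $\hat f/(\xi^2-\xi_0^2)$ would be the transform of a function supported in $[-1,1]$, and therefore orthogonal to $e$. This would give $\int\psi|\hat f|^2/(\xi^2-\xi_0^2)\,d\xi=0$, which is impossible since $\psi(\xi^2-\xi_0^2)\ge0$. Hence (4.3) is positive, and $f(\pm1)\ne0$.

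Now suppose that $f(c)=\mathcal Hf(c)=0$ with $c\in I$. Translate $c$ to the origin, so that $I=(\alpha,\beta)$ with $\alpha<0<\beta$. The function $y=f/t$ lies in $L^p$ for some $p>1$, and $\hat f=i\hat y'$. The condition $\mathcal Hf(0)=0$ means that $\int y=0$. So the primitive of $y$ is supported in $[\alpha,\beta]$ and is orthogonal to $e$. This fact and (4.2) give

$$\int\frac{\psi}{\xi}\,\hat y'\,\overline{\hat y}\,d\xi=0,\qquad\lim_{\eta\to0}\int\psi\rho_\eta\,\hat y'\,\overline{\hat y}\,d\xi=\pi\mu\left(\frac{f(\beta)^2}{\beta}+\frac{f(\alpha)^2}{|\alpha|}\right)>0.\tag{4.4}$$

Define

$$R_\eta(\xi)=\rho_\eta(\xi)+\frac{\xi_0^2}{(1+\eta^2\xi_0^2)\,\xi}.$$

On $(0,\infty)$ this function is positive, and $R_\eta'$ has the sign of $\xi-\xi_0$. Therefore $d(\psi R_\eta)=R_\eta\,d\psi+\psi R_\eta'\,d\xi$ is a positive measure, and

$$\operatorname{Re}\int\psi R_\eta\,\hat y'\,\overline{\hat y}\,d\xi=\int_0^\infty\psi R_\eta\,(|\hat y|^2)'\,d\xi=-\int_0^\infty|\hat y|^2\,d(\psi R_\eta)\le0 .$$

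The boundary terms vanish because $\hat y(0)=0$ and $\hat y\to0$ at infinity. This contradicts (4.4). ■

PROOF OF THEOREM 4.1: Every nonzero eigenfunction has $f(1)\ne0$, so the eigenvalues are simple.

The symbols $a_\tau=(1-\tau)(1+\xi^2)^{-1}+\tau a$, $0\le\tau\le1$, satisfy (4.1) uniformly. We can choose $f=v_k$ continuous in $\tau$ in $L^2(I)$, and the regularity argument above bounds it in $C^{\varepsilon/2}[-1,1]$. Hence it is continuous in $\tau$ in $C^{\varepsilon/4}[-1,1]$. We normalize it so that $f(-1)>0$. Now

$$\pi\mathcal Hf(t)=f(t)\log\frac{1+t}{1-t}+\int_I\frac{f(s)-f(t)}{t-s}\,ds,$$

and the last integral is jointly continuous in $t\in[-1,1]$ and $\tau$. With $z=f+i\mathcal Hf$, Lemma 4.2 shows that $z/|z|$ extends continuously to $[-1,1]\times[0,1]$. Its end values are $-i$ and $i\operatorname{sgn}f(1)$. The total change of $\arg z$ is thus a multiple of $\pi$ which does not depend on $\tau$.

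For $\tau=0$ the kernel is $\frac12e^{-|s-t|}$. Then $f$ is the $k$th eigenfunction of $-f''=\omega^2f$, $f'(\pm1)=\mp f(\pm1)$, and it has $k-1$ zeros. At a zero $c$ we write $f=C\sin\omega(t-c)$ and find

$$\mathcal Hf(c)=-\frac C\pi\big(\operatorname{Si}(\omega(1-c))+\operatorname{Si}(\omega(1+c))\big).$$

The sine integral is positive on $(0,\infty)$, so $f'(c)\,\mathcal Hf(c)<0$. Thus $z$ crosses the imaginary axis $k-1$ times, always counterclockwise, and its argument runs from $-\pi/2$ to $-\pi/2+k\pi$.

The same end values hold for $\tau=1$. The argument therefore passes through $0,\pi,\dots,(k-1)\pi$, and the corresponding values of $f$ alternate in sign. ■

REMARK: The inequality $S(v_k)\ge k-1$ can be strict. Let $K_W$ be the operator with symbol $\mathbf 1_{|\xi|<W}$, and let $\chi_0>\chi_1>\cdots$ be its eigenvalues. As $W\to\infty$, we have $(1-\chi_{j+1})/(1-\chi_j)\to\infty$ [6]. In the variable $u=\sqrt W\,t$, the normalized eigenfunction for $\chi_j$ tends to the Hermite function $h_j$ [15].

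Take $K=K_{\delta\sqrt W}+MK_W$, where $M(1-\chi_3)\to0$ and $M(1-\chi_4)\to\infty$. In $K-M=K_{\delta\sqrt W}-M(1-K_W)$, the last term is a penalty. In the limit it vanishes on $\operatorname{span}\{h_0,\dots,h_3\}$ and confines the four leading eigenfunctions to this space. They converge to the eigenfunctions of the form $\int_{-\delta}^\delta|\hat g|^2$ on it.

For small $\delta$, the eigenvalues of this form have the orders $\delta,\delta^3,\delta^5,\delta^7$. As $\delta\to0$, its second eigenfunction tends to a multiple of $\langle u,h_1\rangle h_1+\langle u,h_3\rangle h_3$, that is, of $(2u^3-u)e^{-u^2/2}$. Hence $S(v_2)\ge3$ for small $\delta$ and large $W$. For the same symbol, Theorem 3.1(c) gives the exact count for every $r\ge1$.

## 5. Toeplitz matrices

The argument of Section 4 has a finite version, which applies directly to matrices. For a bounded even function $a$ on $(-\pi,\pi)$, let $T(a)$ be the $n\times n$ matrix with entries $\frac1{2\pi}\int_{-\pi}^{\pi} a(\theta)e^{i(j-l)\theta}d\theta$. If $a\ge0$, its eigenvectors are also its singular vectors. Sign changes of a vector are counted after deleting its zero entries.

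**THEOREM 5.1:** *Let $a$ be nonincreasing and nonconstant on $(0,\pi)$, and let $\mu_k$ be the $k$th largest eigenvalue of $T(a)$. If $k\le(n+1)/2$ and $\mu_k\ge a(\pi/2)$, then $\mu_k$ is simple and its eigenvector has at least $k-1$ sign changes.*

We call a bounded even function $\psi$ *admissible* if it is nondecreasing on $(0,\pi)$, takes both signs, and satisfies $\psi\le0$ on $(0,\theta_0)$ and $\psi\ge0$ on $(\theta_0,\pi)$ for some $\theta_0\in(0,\pi/2]$. For a real vector $x$, extended by zeros, put

$$X(\theta)=\sum_lx_le^{-il\theta},\qquad z_l=\frac1\pi\int_0^\pi Xe^{il\theta}d\theta=x_l+\frac{2i}\pi\sum_{l-j\text{ odd}}\frac{x_j}{l-j}.$$

**LEMMA 5.2:** *If $\psi$ is admissible, $T(\psi)x=0$ and $x\ne0$, then $x_1x_n\ne0$, and the polygon with vertices $z_1,\dots,z_n$ avoids the origin.*

PROOF: We may shift the indices, so let them run from $\alpha$ to $\beta$. The real numbers $e_l=\frac1{2\pi}\int\psi Xe^{il\theta}d\theta$ vanish for $\alpha\le l\le\beta$. Since $\psi|X|^2$ is even and has integral zero,

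$$e_{\alpha-1}x_\alpha=e_{\beta+1}x_\beta=\frac1{2\pi}\int\psi\,(\cos\theta-\cos\theta_0)|X|^2d\theta=:-B<0.\tag{5.1}$$

This proves the first claim.

Suppose that the polygon meets the origin. After a shift, $(1-s)z_0+sz_1=0$, where $0\le s\le1$, $\alpha\le0$ and $\beta\ge1$. Put

$$P=1-s+se^{i\theta},\qquad\tilde x_l=(1-s)x_l+sx_{l+1},\qquad Y(\theta)=\int_0^\theta PX .$$

Then $\tilde x_0=0$ and $Y(0)=Y(\pi)=0$. So $Y$ is a nonzero trigonometric polynomial, with coefficients $i\tilde x_l/l$ for $l\ne0$, and it is divisible by $\sin\theta$. The quotient $U=Y/\sin\theta$ has real coefficients $u_\alpha,\dots,u_{\beta-1}$. Comparing the extreme coefficients gives

$$u_\alpha=\frac{2s\,x_\alpha}{1-\alpha},\qquad u_{\beta-1}=\frac{2(1-s)x_\beta}{\beta}.$$

The polynomial $H=\overline P\,(1-\cos\theta_0\cos\theta)\,U$ has coefficients $h_{\alpha-1},\dots,h_{\beta+1}$. The extreme ones are $-\frac12(1-s)u_\alpha\cos\theta_0$ and $-\frac12s\,u_{\beta-1}\cos\theta_0$. By (5.1),

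$$\frac1{2\pi}\int\psi X\overline H\,d\theta=\sum_le_lh_l=B\,s(1-s)\cos\theta_0\left(\frac1{1-\alpha}+\frac1\beta\right)\ge0 .$$

On the other hand, $X\overline H=R\,Y'\overline Y$ with $R=(1-\cos\theta_0\cos\theta)/\sin\theta$. On $(0,\pi)$ we have $R>0$ and $R'=(\cos\theta_0-\cos\theta)/\sin^2\theta$. Thus $d(\psi R)=R\,d\psi+\psi R'\,d\theta$ is a positive measure with a nonzero absolutely continuous part. Hence

$$\int\psi X\overline H\,d\theta=\int_0^\pi\psi R\,(|Y|^2)'\,d\theta=-\int_0^\pi|Y|^2\,d(\psi R)<0,$$

which is a contradiction. ■

PROOF OF THEOREM 5.1: The function $\psi_0=\mu_k-a$ takes both signs, because $T(\psi_0)$ is singular. It is therefore admissible, and $\mu_k$ is simple by Lemma 5.2. Put $\theta_k=k\pi/(n+1)$. Then $\psi_1=\cos\theta_k-\cos\theta$ is admissible too.

Join $\psi_0$ to $\psi_1$ by an $L^1$-continuous path of admissible functions $\psi_\tau$. To do so, pass linearly to $\operatorname{sgn}(|\theta|-\theta_0)$, move the jump to $\theta_k$, and pass linearly to $\psi_1$.

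Write $\psi_\tau=\psi_\tau^+-\psi_\tau^-$. Let $\omega_\tau$ be the $k$th largest eigenvalue of the positive definite pencil $T(\psi_\tau^-)x=\omega T(\psi_\tau^+)x$. The function $\omega_\tau\psi_\tau^+-\psi_\tau^-$ is admissible. By Lemma 5.2, $\omega_\tau$ is simple, and its eigenvector can be chosen continuously with $x_1>0$.

Both $T(\psi_0)$ and $T(\psi_1)$ are singular and have exactly $k-1$ negative eigenvalues. By the law of inertia, $\omega_0=\omega_1=1$. The path therefore joins our eigenvector to a multiple of the vector $x_l=\sin l\theta_k$.

Along the polygon, the argument starts in $(-\pi/2,\pi/2)$ and ends in $N\pi+(-\pi/2,\pi/2)$ for some integer $N$. By Lemma 5.2, $N$ does not depend on $\tau$.

For $\tau=1$, the real part of the polygon has $k-1$ zeros, all of them sign changes. At each one, shift the indices as in the lemma. Then $\tilde x_l=C\sin l\theta_k$ for $\alpha-1\le l\le\beta$, where $C$ has the sign of the slope $x_1-x_0$. The imaginary part of the polygon at this point is

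$$-\frac{2C}\pi\sum_{\substack{\alpha-1\le l\le\beta\\ l\text{ odd}}}\frac{\sin l\theta_k}{l}.$$

The sum is positive, because for $0<\theta\le\pi/2$,

$$\sum_{j=1}^M\frac{\sin(2j-1)\theta}{2j-1}=\int_0^\theta\frac{\sin2M\varphi}{2\sin\varphi}\,d\varphi>0 .$$

All crossings of the imaginary axis are therefore counterclockwise, and $N=k-1$.

For $\tau=0$, the real part of the polygon is the piecewise linear interpolant of our eigenvector. Since $N=k-1$, it changes sign at least $k-1$ times. ■

## 6. Conclusion

For the pair $(A,L)$ on an interval, with $L$ the $r$th derivative, the oscillation property behind general-form regularization follows from the single inequality (2.4), provided that $r\ge m+1$. Each $x_k$ with $k>r$ then has at most $k-1$ zeros, and each $w_k$ has at least $k-1$ sign changes. For $m=0$, the number of zeros of $x_k$ is exactly $k-1$. For the ordinary SVD, the heuristic of [9] holds as a lower bound for convolutions satisfying (4.1), and for Toeplitz matrices in the range covered by Theorem 5.1.

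The GSVD theorem is stated in function space, and we have not proved a version for the difference matrices on a fixed mesh. Our examples of $\mathcal S_m$ do not include symbols with isolated real zeros, such as motion blur, or convolutions observed only on $I$ itself. These cases remain open.
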